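# Optimal Constraint Violation Bounds for Quadratically Constrained Least Squares Using Black Box Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how closely the constraint of a quadratically constrained least squares problem, with a full column rank matrix, can be met after a given number of calls to an unconstrained solver. Chan, Olkin and Cooley gave a lower estimate of the Lagrange multiplier that reduces the violation factor $c_u/c$ to order $\rho\,(c_u/c)^{1/2}$, where $\rho$ is a spectral ratio of the right-hand side. We find the exact worst case of their estimate. We then show that, given the smallest generalized singular value or a bound on $\rho$, $k\ge1$ further calls reduce the factor to at most $(\rho^2c_u/c)^{1/(3\cdot2^k-2)}$. For all $\rho$ and $c_u/c$ we determine the best guarantee of any deterministic method that uses $k$ positive shifts and returns a lower estimate, up to a factor depending only on $k$ and the number of matrix operations. For fixed $\rho>1$ our exponent is optimal. Methods of this kind that see only the secular function and a fixed number of its derivatives cannot improve on the exponent $2^{-(k+1)}$.

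## 1 Introduction

We consider the problem

$$\text{minimize } \|Ax-b\|^2\quad\text{subject to } \|Bx\|^2\le c, \tag{1}$$

where $A\in R^{m\times n}$ has full column rank and $c>0$. Vector norms are Euclidean and arithmetic is exact. A black box returns, for a given *shift* $\lambda\ge0$, the regularized solution

$$x(\lambda)=(A^TA+\lambda B^TB)^{-1}A^Tb .$$

Write $x_u=x(0)$ and $c_u=\|Bx_u\|^2$. We assume $c_u>c$, since otherwise $x_u$ solves (1), and we put $r=\sqrt{c_u/c}$.

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the generalized singular values of $A$ and $B$. Thus $X^TA^TAX=I$ and $X^TB^TBX=\mathrm{diag}(\sigma_i^{-2})$ for some $X$. With $\tilde b=X^TA^Tb$,

$$\phi(\lambda)\equiv\|Bx(\lambda)\|^2=\sum_{i=1}^n\frac{\sigma_i^2\tilde b_i^2}{(\sigma_i^2+\lambda)^2}, \tag{2}$$

where terms with $\sigma_i=\infty$ are zero. The solution of (1) is $x(\lambda^*)$, where $\lambda^*$ is the positive root of the secular equation $\phi(\lambda)=c$.

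We call $V(\lambda)=\phi(\lambda)/c$ the *violation factor*. We call $\lambda$ a *lower estimate* if $0\le\lambda\le\lambda^*$, so that $1\le V(\lambda)\le r^2$. Lower estimates are the starting points from which the Newton and Hebden iterations converge monotonically.

Chan, Olkin and Cooley [COC] proposed the lower estimate

$$\hat\lambda=\sigma_n^2(r-1).$$

Let $\rho=\|\tilde b\|^2/\tilde b_n^2=\|Ax_u\|^2/\tilde b_n^2$. Their main result (Theorem 4.2 of the 1989 report) is that $V(\hat\lambda)\le\rho$ if $r\le2$ or $\sigma_{n-1}\ge(r-1)\sigma_n$, and that otherwise

$$V(\hat\lambda)\le\frac\rho2\sqrt{\frac{c_u}{c}} . \tag{3}$$

We determine what replaces (3) when $k$ calls beyond the unconstrained one are allowed. Put

$$\omega=1+(\rho-1)r\le\rho r,\qquad N=3\cdot2^k,$$

and define

$$W_0=\min\{r^2,\omega\},\qquad W_k=\min\Big\{r^2,\ \omega^{2/(N-2)},\ \max\{r,\omega^{2/(N-1)}\}\Big\}\quad(k\ge1). \tag{4}$$

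Given $\sigma_n$, we construct a lower estimate with $V\le2W_k$. We prove that no deterministic method which returns lower estimates and uses $k$ positive shifts can guarantee better than $W_k/C$. Here $C$ depends only on $k$ and the total number of matrix operations. Table 1.1 shows the resulting exponents.

| Positive shifts $k$ | 0 | 1 | 2 | 3 | $k\ge1$ |
|---|---|---|---|---|---|
| Bound (3) | 1/2 | | | | |
| Best possible from $\phi$ and its derivatives | 1/2 | 1/4 | 1/8 | 1/16 | $2^{-(k+1)}$ |
| Our estimate, and best possible overall | 1/2 | 1/4 | 1/10 | 1/22 | $1/(3\cdot2^k-2)$ |

Table 1.1: Exponent of $c_u/c$ in the guaranteed violation factor, for fixed $\rho>1$

The standard root-finders fit a local model to $\phi$. They include the rational model of Reinsch [Rei] and Hebden [Heb], the secant variants in [COC], and the Taylor models of Gould, Robinson and Thorne [GRT]. The best global guarantees we know of come from bisection on $\log\lambda$, which needs a doubly logarithmic number of calls; see Ye [Ye] and Carmon et al. [CHJ]. The second row of the table limits all of these iterations.

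Golub and von Matt [GvM] bound $\phi$ by Gauss quadrature, and Al Daas and Gould [AG] use extended Krylov spaces with a single factorization. Our lower bound also covers such methods when their number of steps is fixed.

Our estimate combines bisection on $\log\lambda$ with one inner product of two regularized solutions, which gives an integral of $\phi$. That $\phi$ is the derivative of the regularized minimum value is well known, and it underlies the model function method of Kunisch and Zou [KZ]; see also [IT]. Locating a root by extremal envelopes is a classical idea of optimal search [Suk]. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [NY], which Carmon and Duchi [CD] applied to matrix-vector products for trust-region problems. To our knowledge, the two-thirds law of Lemma 2.2 and the optimal guarantee (4) are new.

Section 2 derives a two-point estimate of the root, and Section 3 builds the multiplier estimate from it. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 evaluates the bounds on examples from [COC], and Section 7 concludes.

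## 2 A Two-Point Root-Finding Technique

Fix $s$ with $0\le s\le\sigma_n^2$. We work with the variable $z=s+\lambda$ and the function

$$h(z)=\sqrt{V(z-s)},\qquad z\ge s .$$

Thus $h(s)=r$, and $h(z^*)=1$ at $z^*=s+\lambda^*$.

**Lemma 2.1** *The function $h$ is positive, continuous and nonincreasing, and $zh(z)$ is nondecreasing. Moreover $\int_s^\infty h^2\le\|Ax_u\|^2/c$, and for $s\le z_-<z_+$,*

$$\Gamma\equiv\int_{z_-}^{z_+}h^2\,dz=\frac{z_+-z_-}{c}\,\big(Bx(z_--s)\big)^TBx(z_+-s). \tag{5}$$

**Proof.** In (2), each $1/(\sigma_i^2+\lambda)$ decreases and each $(s+\lambda)/(\sigma_i^2+\lambda)$ is nondecreasing. The other two claims follow by integrating (2) term by term. $\square$

Let $f=h(z_-)$ and $g=h(z_+)$. On $[z_-,z_+]$ the two monotonicity properties give

$$\max\{z_-f/z,\ g\}\le h(z)\le\min\{f,\ z_+g/z\}.$$

Squaring and integrating,

$$z_-f^2-2z_-fg+z_+g^2\le\int_{z_-}^{z_+}h^2\le2z_+fg-z_-f^2-z_+g^2 . \tag{6}$$

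In the same way, $\int_z^\infty h^2\ge zh(z)^2$.

Now suppose that the two points bracket the root, so that $f\ge1>g$. We define the *two-point estimate*

$$p=\max\left\{z_-f,\ \frac{\Gamma+z_-f^2-z_+g(2-g)}{2(f-1)}\right\}, \tag{7}$$

with $p=z_-$ if $f=1$. The first term is the formula of [COC] restarted at $z_-$. Used alone, it guarantees $h(p)^2\le z_+/z_-$. The second term lowers the exponent from $1$ to $2/3$.

Write $\chi(x)=(x-1)^2/x$, which is increasing for $x\ge1$.

**Lemma 2.2** *We have $p\le z^*$. If $z_->0$ and $v=h(p)$, then*

$$v^2\le(z_+/z_-)^{2/3}. \tag{8}$$

*Also $\eta\equiv z_+/(vp)\ge1$ and*

$$\chi(v)\le f/v-1+\chi(\eta)/4 . \tag{9}$$

**Proof.** The case $f=1$ is trivial, so let $f>1$. Monotonicity of $zh(z)$ gives $z_-f\le z^*$. The upper bound in (6), applied on $[z_-,z^*]$ and $[z^*,z_+]$, gives

$$\Gamma\le2(f-1)z^*-z_-f^2+z_+g(2-g). \tag{10}$$

Hence $p\le z^*$, and $1\le v\le f$.

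By (7), inequality (10) remains true with $p$ in place of $z^*$. The lower bound in (6), applied on $[z_-,p]$ and $[p,z_+]$, gives

$$\Gamma\ge z_-f^2-2z_-fv+2pv^2-2pvg+z_+g^2 .$$

Comparing the two bounds and rearranging,

$$p(v-1)^2\le(f-v)(p-z_-f)+(1-g)(z_+g-pv).$$

Put $\xi=p/(vz_-)$. Then $\xi\ge f/v\ge1$, and $\eta\ge1/g>1$ because $pv\le z_+g$. Division by $pv$ gives

$$\chi(v)\le\Big(\frac fv-1\Big)\Big(1-\frac{f}{v\xi}\Big)+(1-g)(g\eta-1).$$

The last product is at most $\chi(\eta)/4$, by maximizing over $g$. The first product is at most $f/v-1$, which proves (9).

The first product is also at most $\chi(\xi)/4$, by maximizing over $f/v$. Therefore

$$\chi(v)\le\tfrac14\big(\chi(\xi)+\chi(\eta)\big)\le\chi(\xi\eta).$$

So $v\le\xi\eta=z_+/(z_-v^2)$, which is (8). $\square$

## 3 A Lagrange Multiplier Estimate From $k$ Calls

The procedure takes two numbers $s$ and $\tau$ with

$$0<s\le\sigma_n^2,\qquad \tau\ge\frac{\|Ax_u\|^2}{s\,c_u}. \tag{11}$$

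Since $\tilde b_n^2\le\sigma_n^2c_u\le\|Ax_u\|^2$, we have $\tau\ge1$, and there are two natural choices.

- If $\sigma_n$ is known, take $s=\sigma_n^2$ and equality for $\tau$. Then $\tau\le\rho$, and $\tau$ is finite even if $\tilde b_n=0$.
- If only a bound $\bar\rho\ge\rho$ is known, take $\tau=\bar\rho$ and $s=\|Ax_u\|^2/(\bar\rho c_u)$.

In Sections 3 and 4 we put $\omega=1+(\tau-1)r$, also in (4). All our bounds are nondecreasing in $\tau$, so the first choice gives the bounds stated in the introduction.

Let $J=2^k$. We use one of three grids, each with $z_0=s$ and with $z_1,z_2,\dots$ in geometric progression.

| Grid | $z_1$ | $z_{j+1}/z_j$ for $j\ge1$ | $E$ |
|---|---|---|---|
| 1 | $srq$ | $q^3$ | $N-2$ |
| 2 | $srq^2$ | $q^3$ | $N-1$ |
| 3 | $srq$ | $q^2$ | $2^{k+1}$ |

Table 3.1: The three grids, with parameter $q>1$

For $k\ge1$ each grid satisfies

$$q^3z_{J-1}=sr\,q^E. \tag{12}$$

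Grid 1 is the main one. Grid 2 is better only when $\omega$ is large compared with $r$. Grid 3 is for use without the inner product (5).

The estimate $\lambda_k$ is computed as follows.

1. If $k=0$ or $\omega=1$, return $\lambda_0=s(r-1)$.
2. Set $q=\omega^{1/E}$, $l=0$ and $l'=J$.
3. Repeat $k$ times: put $j=(l+l')/2$ and call the black box with shift $z_j-s$. If $h(z_j)\ge1$ set $l=j$, and otherwise set $l'=j$.
4. If $l'=J$, or if grid 3 is used, put $p=z_lh(z_l)$. Otherwise compute $p$ from (7) with $z_-=z_l$ and $z_+=z_{l'}$.
5. Return $\lambda_k=p-s$.

Step 4 uses only solutions that have already been computed. For $s=\sigma_n^2$, the estimate $\lambda_0$ is $\hat\lambda$.

## 4 Theoretical Results For The Estimates

We begin with the exact worst case of $\hat\lambda$. It replaces all three cases of the theorem in [COC].

**Theorem 4.1** *Let $\rho<\infty$, $\gamma=r-1$ and $\theta=\sigma_{n-1}^2/\sigma_n^2<\infty$. Then*

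$$V(\hat\lambda)\le1+\max_{t\ge\theta}\frac{(\rho-1)\gamma\,(t-1)\big((\gamma+2)t+\gamma\big)}{(t+\rho-1)(t+\gamma)^2}\le1+\frac{(\rho-1)\gamma}{2}.$$

*For every $\rho\ge1$, $\gamma>0$ and $\theta\ge1$, some problem attains the first bound.*

**Proof.** If $\rho=1$ then $V(\hat\lambda)=1$. Otherwise scale so that $\sigma_n=\tilde b_n^2=1$, and put $t_i=\sigma_i^2$. Since $\sum_{i<n}\tilde b_i^2=\rho-1$,

$$V(\hat\lambda)-1=\frac{r^2\phi(\gamma)-c_u}{c_u}=\frac{\sum_{i<n}\tilde b_i^2\left(\dfrac{r^2t_i}{(t_i+\gamma)^2}-\dfrac1{t_i}\right)}{\sum_{i<n}\tilde b_i^2\left(\dfrac1{\rho-1}+\dfrac1{t_i}\right)} .$$

This is at most the largest ratio of corresponding terms. That ratio is the function in the theorem at $t=t_i$, or zero if $t_i=\infty$.

Equality holds for $n=3$, $t_2=\theta$, $\tilde b_2=0$, $\tilde b_1^2=\rho-1$ and $t_1$ a maximizer. The second bound follows from $t+\rho-1\ge t$ and

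$$t(t+\gamma)^2-2(t-1)\big((\gamma+2)t+\gamma\big)=t(t-2)^2+\gamma^2t+2\gamma>0.\qquad\square$$

Next is our main upper bound.

**Theorem 4.2** *Assume (11). Then $\lambda_0\le\lambda_k\le\lambda^*$ and $V(\lambda_0)\le\omega$. For $k\ge1$,*

$$V(\lambda_k)\le\begin{cases}\omega^{2/(N-2)}&\text{on grid 1},\\ \max\{2r,\ \omega^{2/(N-1)}\}&\text{on grid 2},\\ \omega^{1/2^k}&\text{on grid 3}.\end{cases}$$

*In particular, using whichever of grids 1 and 2 has the smaller bound gives $V(\lambda_k)\le2W_k$.*

**Proof.** In all cases $sr\le p\le z^*$, by Lemmas 2.1 and 2.2, where $p=sr$ for $\lambda_0$. Put $v=h(p)\ge1$. By (11), Lemma 2.1 and (6),

$$\tau sr^2\ge\int_s^ph^2+\int_p^\infty h^2\ge sr^2-2srv+2pv^2 ,$$

that is,

$$\omega-1\ge2v\Big(\frac{pv}{sr}-1\Big). \tag{13}$$

For $p=sr$ this gives $\omega-1\ge2v(v-1)\ge v^2-1$, which is the bound for $\lambda_0$.

Now let $k\ge1$ and $\omega>1$. After step 3 we have $l'=l+1$, and there are three cases.

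1. *The last cell, $l'=J$.* Here $p=z_lh(z_l)\ge vz_{J-1}$. If $v>q$, then (12) and (13) give
$$\omega-1>2q(q^{E-1}-1)=2(\omega-q).$$
This contradicts $2q\le1+q^2\le1+\omega$. Hence $v\le q$.

2. *An interior cell, $0<l<J-1$.* On grids 1 and 2, (8) gives $v\le q$. On grid 3, $v^2z_l\le vp\le z_{l'}$, so again $v\le q$.

3. *The first cell, $l=0$.* Here $v\le z_1/p\le z_1/(sr)$, which equals $q$ on grids 1 and 3. On grid 2, suppose $v>q$. Then $\eta\le q^2/v<v$, and (9) with $f=r$ gives $\frac34(v-1)^2\le r-v$. Hence $(v-1)^2\le2(r-v)$, or $v^2\le2r-1$.

Since $q^2=\omega^{2/E}$, the three bounds follow. The last claim also uses $V(\lambda_k)\le r^2$. $\square$

If overshooting $\lambda^*$ is acceptable, the square root in (3) becomes a cube root with no further call.

**Corollary 4.3** *Assume (11). The estimate $\lambda=s(\omega^{1/3}r-1)$ satisfies $\omega^{-2/3}\le V(\lambda)\le\omega^{2/3}$.*

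**Proof.** Apply the bound for $\lambda_0$ with $c\,\omega^{-2/3}$ in place of $c$. This replaces $r$ by $\omega^{1/3}r$, and $\omega$ by a number at most $\omega^{4/3}$. $\square$

Bound (3) requires the exact $\sigma_n$, which [COC] approximates in practice by one step of inverse iteration. The next result needs neither $\sigma_n$ nor $\rho$ as input. With a single regularized call in place of that step, it gives the exponent $1/4$.

**Theorem 4.4** *Let $k\ge1$, $\rho<\infty$, $T=\|Ax_u\|^2/c$ and $q=r^{1/(N-2)}$. Run steps 3–5, starting from $l=0$ and $l'=J$, with $s=z_0=0$ and $z_j=Tq^{3j-2}/(2r)$ for $j\ge1$. The result is a lower estimate, and*

$$V(\lambda_k)\le\frac{25}4\,\rho^2\Big(\frac{c_u}{c}\Big)^{1/(N-2)} .$$

**Proof.** As before $p\le z^*$. Put $v=h(p)$. In an interior cell, $v\le q$ by (8). In the last cell, (6) gives

$$T\ge2pv^2\ge2v^3z_{J-1}=T(v/q)^3,$$

so $v\le q$.

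In the first cell, $z_1>\lambda^*\ge\hat\lambda$. By (2), $V(\lambda)\ge r^2\sigma_n^4/(\sigma_n^2+\lambda)^2$. Integration over $[0,\hat\lambda]$ gives $\Gamma\ge\sigma_n^2r(r-1)$. Suppose $v>1$. From (7), $pv\le z_1$ and $v\le r$ we get

$$\Gamma\le z_1+2(r-1)p\le\frac{3(r-1)z_1}{v-1}.$$

Finally $T\le\rho\sigma_n^2r^2$, so $z_1\le\rho\sigma_n^2rq/2$. Hence $v\le1+\frac32\rho q\le\frac52\rho q$. $\square$

Theorem 4.2 uses only Lemma 2.1, so it extends beyond least squares. For example, the black box may impose $x\ge0$ or include an $\ell_1$ penalty.

**Corollary 4.5** *Replace $\|Ax-b\|^2$ by a function $F:R^n\to R\cup\{\infty\}$ such that $F(0)<\infty$ and $F-s\|B\cdot\|^2$ is convex, where $s>0$. Suppose that $F+\lambda\|B\cdot\|^2$ has a minimizer $x(\lambda)$, with value $D(\lambda)$, for each $\lambda\ge0$. Use*

$$\Gamma=\frac{D(z_+-s)-D(z_--s)}{c},\qquad \tau\ge\frac{F(0)-F(x_u)}{s\,c_u}.$$

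*Then $V(\lambda_k)\ge1$, and the bounds on $V(\lambda_k)$ in Theorem 4.2 hold.*

**Proof.** Let $y_\pm=Bx(z_\pm-s)$. The vectors $-2z_\pm B^Ty_\pm$ are subgradients of $F-s\|B\cdot\|^2$ at $x(z_\pm-s)$. Monotonicity of subgradients and the Cauchy–Schwarz inequality give

$$\big(z_-\|y_-\|-z_+\|y_+\|\big)\big(\|y_-\|-\|y_+\|\big)\le0 .$$

For $z_-<z_+$ this forces $\|y_-\|\ge\|y_+\|$ and $z_-\|y_-\|\le z_+\|y_+\|$. So $h$ has both monotonicity properties, and is positive and continuous.

Since $\phi(\lambda)$ is a supergradient of the concave function $D$, we have $D'=\phi$. Also $D\le F(0)$. These facts replace the integral statements of Lemma 2.1. In Lemma 2.2 take $z^*$ to be the first root in $[z_-,z_+]$. The proofs are then unchanged. $\square$

## 5 Lower Bounds For Black Box Methods

Let $B=I$ and let $A$ be square. We consider two classes of deterministic methods. Both are given $c$, $c_u$, $\sigma_n$ and a bound $\bar\rho\ge\rho$, and both may compute without limit on what they have seen.

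- A *$(k,M)$-method* is also given $b$ and $x_u$. It performs at most $M$ operations. Each returns $Av$, $A^Tv$ or $(A^TA+\lambda I)^{-1}v$, for an arbitrary vector $v$ and shift $\lambda\ge0$ chosen adaptively. At most $k$ distinct positive shifts may occur.
- A *scalar $(k,M)$-method* sees only $\phi$ and its first $M$ derivatives, at $0$ and at $k$ adaptively chosen positive shifts.

The procedure of Section 3 is a $(k,k+2)$-method. On grid 3, with $s=\sigma_n^2$ and $\tau=\bar\rho$, it is a scalar method. In this section $\omega=1+(\bar\rho-1)r$, also in (4).

**Theorem 5.1** *For all $k,M\ge0$ there are $n$ and $C$ with the following property. Fix $r>1$ and $\bar\rho\ge1$, and consider the $n\times n$ problems with $\sigma_n=c=1$, $c_u=r^2$ and $\rho\le\bar\rho$.*

1. *A $(k,M)$-method that returns a lower estimate on all of them has $V\ge W_k/C$ on one of them.*
2. *A scalar $(k,M)$-method that returns a lower estimate on all of them has $V\ge\min\{r^2,\omega^{1/2^k}\}/C$ on one of them.*

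Both bounds match Theorem 4.2 up to a constant factor, uniformly in $r$ and $\bar\rho$.

We describe a problem by the spectral measure of $H=A^TA$ for the vector $x_u$, namely $\mu=\sum_i(\tilde b_i/\sigma_i)^2\delta_{\sigma_i^2}$. If $\sigma_n=1$ is simple, then

$$\phi(\lambda)=\int\frac{t^2\,d\mu}{(t+\lambda)^2},\qquad c_u=\int d\mu,\qquad \rho-1=\frac1{\mu(\{1\})}\int_{t>1}t\,d\mu .$$

Call a positive measure *admissible* if it has mass $r^2$ and consists of at most $n-M-1$ atoms, one at $1$ and the others in $[2,\infty)$.

The first lemma shows that arbitrary right-hand sides reveal only certain rational moments of $\mu$.

**Lemma 5.2** *An adversary holds an admissible measure $\mu$ while answering a $(k,M)$-method. Let $Q(t)$ be the product of $t+\lambda$ over the solves answered so far. At any time the adversary may replace $\mu$ by an admissible measure with the same integrals of all functions*

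$$P/Q^2,\qquad P\text{ a polynomial of degree at most }2M+2 .$$

*The answers can be chosen so that, whichever measure is held at the end, it belongs to a problem that has $\sigma_n=1$ simple and agrees with all the answers.*

**Proof.** We first simulate $A$ and $A^T$ by products with $H$. Keep a subspace $S$ on which $H$ is known and $A$ has been defined, with $(Av)^TAv'=v^THv'$. Begin with $S=\mathrm{span}(x_u)$ and $b=Ax_u$, at the cost of one product with $H$.

To answer $Av$, obtain $Hv$ and extend $A$ isometrically to $S+\mathrm{span}(v)$. To answer $A^Tw$ when $w\notin AS$, first take any $v\notin S$, obtain $Hv$, and extend $A$ so that its range becomes $AS+\mathrm{span}(w)$. In either case $w=Av'$ for some $v'\in S$, and the answer is $Hv'$. At the end, extend $A$ isometrically to $R^n$, so that $A^TA=H$.

It remains to answer $M+1$ requests of the form $g(H)v$, with $g(t)=t$ or $g(t)=1/(t+\lambda)$. After $i$ requests, keep:

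- a linear space $\mathcal F\ni1$ of functions $P/Q$ with $\deg P\le i$;
- a linear map $U:\mathcal F\to R^n$ with $U1=x_u$ and $(Uf)^TUf'=\int ff'\,d\mu$;
- a subspace $Z\perp U\mathcal F$ of dimension at most $i$.

Given $v$, write $v=Uf+y$ with $y\perp U\mathcal F$. Adjoin $y$ to $Z$ and $gf$ to $\mathcal F$. Extend $U$ isometrically with range in $Z^\perp$, which is possible because $\dim Z^\perp\ge\dim L^2(\mu)$. Answer $U(gf)+g(2)y$.

A permitted replacement of $\mu$ preserves all the inner products $\int ff'\,d\mu$. At the end, extend $U$ to an isometry of $L^2(\mu)$ into $Z^\perp$. Let $H$ act as multiplication by $t$ on its range, and as $2I$ on the orthogonal complement. This $H$ agrees with every answer. $\square$

The second lemma shows how to insert mass between two shifts without changing those moments. Let $d=(k+2)(M+2)$, and define the *cluster* at $a>0$ and its seminorm by

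$$\nu_a=\sum_{j=2}^{d+2}\delta_{ja},\qquad\|g\|_a=\int|g|\,d\nu_a .$$

Let $a<a'$. Let $D_-$ and $D_+$ be monic polynomials of degree less than $d$, with all their roots in $[-a,0]$ and $(-\infty,-a']$ respectively. For integers $0\le\alpha<\beta\le2$, let $\mathcal R_{\alpha\beta}$ be the space of functions

$$g=g_-+g_+=\frac{P_-}{D_-}+\frac{t^\beta P_+}{D_+},\qquad\deg P_-\le\alpha+\deg D_-,\quad\deg P_+\le d .$$

**Lemma 5.3** *There is $L\ge2$, depending only on $d$, such that if $La\le e\le a'/L$, then some signed measure $\zeta$ satisfies*

$$|\zeta|\le L(e/a)^\alpha\nu_a+L(e/a')^\beta\nu_{a'},\qquad\int g\,d\zeta=\int g\,d\nu_e\quad\text{for all }g\in\mathcal R_{\alpha\beta}.$$

**Proof.** There is $L_1=L_1(d)\ge1$ such that

$$\|g_-\|_x\le L_1(x/a)^\alpha\|g_-\|_a\quad(x\ge a),\qquad\|g_+\|_x\le L_1(x/a')^\beta\|g_+\|_{a'}\quad(x\le a'). \tag{14}$$

For the first inequality, scale to $a=1$. Then $1\le D_-(t)/t^{\deg D_-}\le2^d$ for $t\ge1$, and we apply Lagrange interpolation to $P_-$ at $\alpha+\deg D_-+1$ atoms of $\nu_1$. For the second, scale to $a'=1$. Then $1\le D_+(t)/D_+(0)\le(d+3)^d$ on $[0,d+2]$, and we interpolate $P_+$ at all the atoms of $\nu_1$.

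Take $L=2L_1$ and put

$$m_-=(e/a)^\alpha\|g_-\|_a,\qquad m_+=(e/a')^\beta\|g_+\|_{a'} .$$

Define $\bar m_\pm$ in the same way with $g$ in place of $g_\pm$. By the triangle inequality and (14),

$$m_-\le\bar m_-+L_1(a/e)^{\beta-\alpha}m_+,\qquad m_+\le\bar m_++L_1(e/a')^{\beta-\alpha}m_- .$$

Both coefficients are at most $1/2$, so $m_-+m_+\le2(\bar m_-+\bar m_+)$. Using (14) again,

$$\|g\|_e\le L_1(m_-+m_+)\le L(\bar m_-+\bar m_+).$$

Thus $g\mapsto\int g\,d\nu_e$ has norm at most one on $\mathcal R_{\alpha\beta}$, regarded as a subspace of $L^1$ for the measure $L(e/a)^\alpha\nu_a+L(e/a')^\beta\nu_{a'}$. The Hahn–Banach theorem supplies $\zeta$. $\square$

Suppose that no shift used so far lies in $(a,a')$. We check that these spaces contain the functions whose integrals must be preserved.

For a $(k,M)$-method, factor $Q^2=D_-D_+$. Partial fractions give $P/Q^2=S_-/D_-+S_+/D_+$, with $\deg S_-<\deg D_-$ and $\deg S_+<d$. Move the Taylor polynomial of degree $\alpha$ of $S_+/D_+$ at $0$ into the first term. This shows that $P/Q^2$ lies in both $\mathcal R_{01}$ and $\mathcal R_{12}$.

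A scalar method sees only integrals of $t^2/(t+\lambda)^j$ with $2\le j\le M+2$. These lie in $\mathcal R_{02}$, where $D_\pm$ are the products of $(t+\lambda)^{M+2}$ over the shifts on each side. In this case the final measure is realized by a diagonal problem, padded with the eigenvalue $2$.

To *insert weight $w$ at $e$* will mean to replace $\mu$ by $\mu+w(\nu_e-\zeta)$.

**Proof of Theorem 5.1.** Take

$$n=(k+3)(d+1)+M+2,\qquad\epsilon=\frac1{50L(d+2)^3}.$$

We use the points $z_0,\dots,z_J$ of Table 3.1 with $s=1$, and the following values of $q$:

$$q^2=\min\{r,\omega^{2/E}\}\ \text{ on grid 1},\qquad q^2=\min\{r^2,\omega^{2/E}\}\ \text{ on grids 2 and 3}.$$

Grids 1 and 2 are used against $(k,M)$-methods, grid 1 only when $k\ge1$. The larger of the available values of $q^2$ equals $W_k$. Grid 3 is used against scalar methods.

It therefore suffices to force $V\ge q^2/C$ on each grid. Since $V\ge1$, we may assume $q\ge2L$. Insertions use $\mathcal R_{01}$ on grids 1 and 2 and $\mathcal R_{02}$ on grid 3, with one exception in step 2.

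*1. Answering the method.* Start with

$$\mu=m_0\delta_1+\mu_{\rm res}+\epsilon\,(q^2\nu_{z_0}+\nu_{z_J}).$$

The *reserve* $\mu_{\rm res}$ is $\epsilon q^2r\,\nu_1$ on grid 1 and zero otherwise. The number $m_0$ makes the total mass $r^2$, so $m_0\ge r^2(1-3\epsilon(d+1))\ge r^2/2$.

After $i$ distinct positive shifts we maintain indices $l<l'$ with $l'-l=2^{k-i}$, such that no shift lies in $(z_l,z_{l'})$ and

$$\mu\ge m_0\delta_1+\mu_{\rm res}+\epsilon^{i+1}(q^2\nu_{z_l}+\nu_{z_{l'}}). \tag{15}$$

When a new positive shift $\lambda$ is named, put $j=(l+l')/2$. Before answering, apply Lemma 5.3 with $a=z_l$ and $a'=z_{l'}$ as follows.

- If $\lambda\le z_j$, insert weight $\epsilon^{i+2}q^2$ at $z_j$ and set $l=j$.
- Otherwise insert weight $\epsilon^{i+2}$ at $z_j$ and set $l'=j$.

The lemma applies because $z_j/a\ge q$ and $a'/z_j\ge q^2$. The change at the two old endpoints is bounded by $L\epsilon^{i+2}(q^2\nu_a+\nu_{a'})$. This is at most half of the last term in (15), so (15) holds with $i+1$ in place of $i$. If the method uses fewer than $k$ positive shifts, complete the $k$ stages with arbitrary ones.

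*2. A second measure with the same answers.* Now $l'=l+1$. Put $e=2r$ if $l=0$, and $e=qz_l$ otherwise. Obtain $\mu'$ from $\mu$ by inserting weight $w=\epsilon^{k+2}q^2$ at $e$. On grid 1 with $l=0$, use $\mathcal R_{12}$ for this insertion.

In every case, Table 3.1 gives

$$e\ge2r,\qquad e/z_l\ge q,\qquad z_{l'}/e\ge q/2,\qquad(e/z_{l'})^\beta\le4/q^2 .$$

So Lemma 5.3 applies. The change at $z_{l'}$ is at most $4L\epsilon^{k+2}\nu_{z_{l'}}$. The change at $z_l$ is at most $Lw\,\nu_{z_l}$, or $2rLw\,\nu_1$ in the exceptional case. Each change is at most half of the corresponding cluster in (15), the exceptional one being charged to the reserve. Hence $\mu'\ge m_0\delta_1+w\nu_e$.

Both $\mu$ and $\mu'$ consist of the atom at $1$ and at most $k+3$ clusters, so both are admissible.

*3. Both measures satisfy $\rho\le\bar\rho$.* Call the clusters at left endpoints and at $e$ *heavy*, and those at right endpoints *light*. Measure the weight of a cluster by its largest atom, and count the reserve separately.

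The $i$-th insertion adds at most $\epsilon^iq^2$ to the total heavy weight and at most $\epsilon^i$ to the total light weight. So in both measures:

- the heavy weight is at most $3\epsilon q^2$;
- the light weight is at most $3\epsilon$;
- the reserve has weight at most $2\epsilon q^2r$.

By (12), or directly when $k=0$, heavy clusters sit at points at most $2rq^{E-2}$, and light clusters at points at most $rq^E$. Also $\int t\,d\nu_a\le(d+2)^2a$ and $q^2\le q^E\le\omega$. Since $\omega\ge2$, we have $\omega\le2(\bar\rho-1)r$. Therefore, for either measure,

$$\int_{t>1}t\,d\mu\le11\epsilon(d+2)^2r\omega\le22\epsilon(d+2)^2(\bar\rho-1)r^2\le(\bar\rho-1)m_0 .$$

By Lemma 5.2, or by the diagonal construction for scalar methods, both measures belong to problems in the stated class. The method sees the same answers on both, and so returns the same estimate $\lambda$.

*4. The estimate fails on one of them.* In $\mu$, the heavy clusters sit at points at most $e/q$. The reserve is present only when $q^2\le r$. Hence

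$$\phi_\mu(e)\le\frac{r^2}{(2r)^2}+7\epsilon(d+2)^3<1 .$$

Since $\lambda$ is a lower estimate for $\mu$, it follows that $\lambda<e$. The atoms of $\nu_e$ lie in $[2e,\infty)$, so

$$\phi_{\mu'}(\lambda)\ge\phi_{\mu'}(e)\ge\frac w4=\frac{\epsilon^{k+2}}4\,q^2 .$$

This proves the theorem with $C=\max\{4L^2,\ 4\epsilon^{-(k+2)}\}$. $\square$

## 6 Numerical Illustration

We evaluate the bounds on the two test problems of [COC] that have singular values $10,9,\dots,1$ and $c_u/c=100$. Their right-hand sides are

$$\tilde b^{(1)}=(2.1,\,1,\,1,\,5,\,4.4,\,3.7,\,0,\,9,\,2.8,\,3)^T,\qquad\tilde b^{(2)}=(0.1,\dots,0.1,\,1)^T .$$

We take $s=\sigma_n^2=1$ and equality for $\tau$ in (11). This gives $\omega\approx66.04$ and $\omega\approx1.840$. The first two rows of Table 6.1 are quoted from [COC]. The others are values of our bounds, rounded up.

| | $\tilde b^{(1)}$ | $\tilde b^{(2)}$ |
|---|---|---|
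| Observed $V(\hat\lambda)$ | 16.6 | 1.16 |
| Bound (3) | 90.2 | 5.45 |
| Theorem 4.1 | 22.6 | 1.24 |
| Theorem 4.2, grid 1, $k=1$ | 8.13 | 1.36 |
| Theorem 4.2, grid 1, $k=2$ | 2.32 | 1.13 |
| Theorem 4.2, grid 1, $k=3$ | 1.47 | 1.06 |

Table 6.1: Guaranteed violation factors

Theorem 4.1 lowers the guarantee for $\hat\lambda$ by a factor of about four on both problems. Since $\lambda_k\ge\hat\lambda$, that guarantee also applies to every $\lambda_k$.

## 7 Conclusions

We have found the exact worst case of the multiplier estimate of [COC], and the optimal counterpart of its square root bound for every number $k$ of positive shifts. Among deterministic methods that return lower estimates, the best guaranteed violation factor is $W_k$, up to a constant depending on $k$ and the number of operations. One call per shift and one additional inner product attain it. For fixed $\rho>1$ and $k\ge2$, the resulting exponent is strictly smaller than that of any such method which uses only the secular function and a fixed number of its derivatives.

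The constant in Theorem 5.1 is large, so that theorem concerns problems whose constraint is strongly violated. It does not address the final phase, in which $V$ is close to one and the fast local convergence of Hebden's iteration matters. We have not treated randomized methods, or the sharp dependence of the constant on $k$ and $M$.

## References

[AG] H. Al Daas and N.I.M. Gould (2025), *Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems*, arXiv:2511.11135.

[CD] Y. Carmon and J.C. Duchi (2018), *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, arXiv:1806.09222.

[CHJ] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford (2022), *Optimal and adaptive Monteiro-Svaiter acceleration*, arXiv:2205.15371.

[COC] T.F. Chan, J.A. Olkin and D.W. Cooley (1989), *Solving quadratically constrained least squares using black box unconstrained solvers*, report dated September 1, 1989. Journal version: BIT 32 (1992), 481-495.

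[GRT] N.I.M. Gould, D.P. Robinson and H.S. Thorne (2010), *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput. 2, 21-57.

[GvM] G.H. Golub and U. von Matt (1991), *Quadratically constrained least squares and quadratic problems*, Numer. Math. 59, 561-580.

[Heb] M.D. Hebden (1973), *An algorithm for minimization using exact second derivatives*, Report T.P. 515, Atomic Energy Research Establishment, Harwell.

[IT] K. Ito and T. Takeuchi (2009), *The minimum value function for the Tikhonov regularization and its applications*, arXiv:0910.4351.

[KZ] K. Kunisch and J. Zou (1998), *Iterative choices of regularization parameters in linear inverse problems*, Inverse Problems 14, 1247-1264.

[NY] A.S. Nemirovsky and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[Rei] C.H. Reinsch (1971), *Smoothing by spline functions II*, Numer. Math. 16, 451-454.

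[Suk] A.G. Sukharev (1976), *Optimal search for the roots of a function satisfying a Lipschitz condition*, USSR Comput. Math. Math. Phys. 16.

[Ye] Y. Ye (1992), *A new complexity result on minimization of a quadratic function with a sphere constraint*, in Recent Advances in Global Optimization, Princeton University Press, 19-31.
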